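# The Limits of Optimism in Contextual Decision-making with Unobserved Rewards

Claude

*Autonomous unpublished manuscript*

We study decision problems in which learning relies on a scalar response with Gaussian noise, while the reward is a different function of the same parameter. An optimistic algorithm may maximize any data-independent objective over any valid uncertainty sets inside a given prior set of parameters. For responses polynomial in the parameter, we determine the best regret that such algorithms can guarantee over all prior sets, up to logarithmic factors and an additive constant. For smooth problems with an analytic response, and under a rank condition, we prove a local dichotomy. If an analogue of the Slutsky matrix is symmetric and semidefinite, a suitable objective has regret $\tilde O(\sqrt N)$. Otherwise every optimistic algorithm has linear regret on some prior set, and with three or more parameters this is the generic case. For linear responses, we also show that a misaligned objective can have nearly linear regret with the ordinary least-squares ellipsoid, on an open set of true parameters, when the contexts can supply passive observations.

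*Key words*: contextual optimization; optimism principle; partial monitoring; incomplete learning; revealed preference

## 1. Introduction

A decision-maker often learns from one quantity and is judged by another. A regulator observes sales but cares about welfare, and a platform observes clicks but cares about retention. Cao and Gao [8] formalize this situation by letting a response and a reward depend on a common unknown parameter. Their *data-driven optimistic optimization* (DOO) maximizes the reward jointly over the decision and a parameter uncertainty set. Their regret bound assumes that errors in the reward are controlled by errors in the response, up to a quadratic term, and it uses about $\sqrt N$ rounds of forced exploration.

This leaves open how far optimism itself extends beyond observed rewards. The question is delicate because the reward is not the only natural objective. Adding a *baseline*, that is, a function of the parameter that does not depend on the decision, changes neither the data nor the regret of any decision. It does change what optimism does. A failure of DOO may therefore reflect only a poor choice of objective. We determine when some choice succeeds.

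(I) We give a formula for the regret of the best optimistic algorithm, in the worst case over prior sets (Theorem 1). It is tight up to logarithmic factors and an additive constant for linear and polynomial responses, with any bounded Lipschitz reward. An objective attaining it depends on the parameter only through the predicted response.

(II) For smooth problems, we reduce the question locally to a test on second derivatives (Theorem 2). The test asks whether a bilinear form is symmetric and semidefinite. For analytic responses satisfying a rank condition, it separates regret $\tilde O(\sqrt N)$ from regret $\Omega(N)$. When it fails, optimism needs $\Omega(\sqrt N)$ rounds of forced exploration to guarantee regret $O(\sqrt N)$. With three or more parameters, almost every bilinear perturbation of the reward makes it fail.

(III) The obstruction also appears without prior constraints. Consider a linear response and the usual ellipsoid of radius $\rho$, and suppose the optimistic value varies in a direction that the optimal decision does not measure. Under a nondegeneracy condition, a fixed sequence of passive observations then causes regret $\Omega(N/\rho^4)$ on an open set of true parameters (Theorem 3).

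(IV) We give two applications. In welfare pricing, optimism about welfare can fail, while optimism about a different quantity succeeds. In even dimension, arbitrarily small distortions of the reward in the linear bandit give every optimistic algorithm on the unit ball linear regret. Flipping a coin between two plausible parameters still achieves $\tilde O(\sqrt N)$.

The lower bounds concern objectives and tie-breaking rules fixed before the data are seen. We make no claim of computational efficiency.

### Related Literature

*Optimism with an Indirect Response.* Optimism is well understood when the reward is the response [1] or a known function of it [6]. Its use against incomplete learning goes back to Kumar and Becker [18]. Baselines have been used in particular problems, including lost-sales inventory control [3] and preference learning [9]. These works and [8] give sufficient conditions. To our knowledge, no necessary and sufficient condition has been given.

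*Partial Monitoring.* The regret attainable by unrestricted algorithms has been studied for finite games [5], linear games [17], and general model classes [4, 11]. Our formula resembles the decision-estimation coefficient [12], but it minimizes over the reference parameter and uses no randomization. The familiar examples against optimism [19, 21, 23] rely on an informative decision that is known to be suboptimal. Our obstruction persists when plausibly optimal decisions suffice for learning. Ben Yahmed et al. [7] show that LinUCB can stall when its radius is small, whereas our uncertainty sets are valid. The barrier behind Theorem 3 is related to the uninformative price of Harrison et al. [13].

*Revealed Preference.* A demand function comes from a utility function when its Slutsky matrix is symmetric and semidefinite [15], and Afriat's theorem [2] is the counterpart for finite data. Asymmetry produces closed paths of apparent improvement, called Ville cycles [14]. Semidefiniteness alone corresponds to a weak axiom of revealed preference [16]. We borrow this geometry and show that it governs the regret of optimism.

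Section 2 defines optimistic algorithms, and Section 3 determines their regret. Section 4 treats smooth problems, and Section 5 contains the applications. Proofs follow the references.

## 2. Optimistic Optimization with a General Objective

### 2.1. Contextual Decision-making

There are $N\ge4$ rounds and an arbitrary fixed sequence of contexts. In round $n$, the decision-maker sees $X_n$, chooses $A_n\in\mathcal A(X_n)$, and observes
$$Y_n=f_{\theta^*}(X_n,A_n)+\epsilon_n,$$
where the $\epsilon_n$ are independent standard normal variables. The reward $r(X_n,A_n;\theta^*)$ is not observed. Put
$$r^*(x;\theta)=\max_a r(x,a;\theta),\qquad \Delta(x,a;\theta)=r^*(x;\theta)-r(x,a;\theta),$$
$$\mathsf{Regret}_N=\mathbb E\sum_{n=1}^N\Delta(X_n,A_n;\theta^*).$$

The following assumption holds throughout.

**Assumption 1.** *The parameter space $\Theta\subset\mathbb R^d$ and the sets $\mathcal A(x)$ are nonempty compact subsets of Euclidean spaces. The functions $f$ and $r$ are continuous in $(a,\theta)$, bounded in absolute value by $L$, and $L$-Lipschitz in $\theta$.*

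We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may depend on the problem, but not on $N$.

### 2.2. Optimistic Algorithms

A *prior set* is a nonempty compact $S\subset\Theta$ known to contain $\theta^*$.

**Definition 1.** An *optimistic algorithm on $S$* has two ingredients.

(i) An *objective* $J(x,a;\theta)\in[-\infty,\infty)$, upper semicontinuous in $(a,\theta)$. It may depend on the model, on $S$ and on $N$, but not on the data.

(ii) Nonempty compact *uncertainty sets* $\Theta_n\subset S$, computed from past observations. For every $\theta^*\in S$, they all contain $\theta^*$ with probability at least $1-1/N$.

In round $n$, the algorithm finds the lexicographically first solution $(A_n,\tilde\theta_n)$ of
$$\max_{a\in\mathcal A(X_n),\ \theta\in\Theta_n}J(X_n,a;\theta)\tag{DOO}$$
and plays $A_n$.

Cao and Gao take $J=r$. A baseline gives $J=r+b(x;\theta)$. Definition 1 also permits objectives unrelated to the reward and uncertainty sets of any shape.

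We ask for guarantees on every prior set. The usual analysis of optimism has this property, because intersecting the uncertainty sets with a correct constraint preserves each of its steps.

For upper bounds, the sets must shrink. Define
$$W_n=\max_{\theta,\theta'\in\Theta_n}|f_\theta(X_n,A_n)-f_{\theta'}(X_n,A_n)|.$$
The sets have *width* $\Gamma$ if $\sum_nW_n^2\le\Gamma$ always. The next lemma is a standard consequence of [1].

**Lemma 1.** *Suppose $|f_\theta(x,a)-\varphi(x,a)^\top\psi(\theta)|\le1/N$, where $\varphi$ and $\psi$ take values in $\mathbb R^p$ and have norm at most $C$, and $\psi$ is continuous. Then every prior set admits uncertainty sets of width $O(p^2\log^2N)$, under any decision rule.*

Here $p$ is constant if the response is polynomial in $\theta$ with bounded coefficients. For an analytic response restricted to a small neighborhood, Taylor expansion gives $p=O(\log^dN)$.

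## 3. The Regret of the Best Optimistic Algorithm

Call the solution of (DOO) with $\Theta_n=S$ the *top pair* of $S$. An optimistic algorithm keeps playing it until its parameter is rejected. The next lemma quantifies this, allowing $\tau\ge0$ initial *forced rounds* in which decisions follow an arbitrary rule.

**Lemma 2.** *Let every context equal $x$, and let $(a,\theta)$ be the top pair of $S$. Suppose $\theta'\in S$ and $1\le m\le N-\tau$ satisfy*
$$\tau L^2|\theta-\theta'|^2+(m-1)\big(f_\theta(x,a)-f_{\theta'}(x,a)\big)^2\le1.$$
*Then $\mathsf{Regret}_N\ge m\,\Delta(x,a;\theta')/4$ when $\theta^*=\theta'$.*

The designer can choose the top pair, and nature then chooses $\theta'$. This suggests the quantities
$$\mathsf C_N(x,S)=\min_{a\in\mathcal A(x),\ \theta\in S}\ \max_{\theta'\in S}\ \frac{\Delta(x,a;\theta')}{\big(f_\theta(x,a)-f_{\theta'}(x,a)\big)^2+1/N},\qquad \mathsf C_N=\sup_{x,S}\mathsf C_N(x,S).\tag{1}$$

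**Theorem 1 (Regret of optimism).**

(I) *Let every context equal $x$. Every optimistic algorithm on $S$ has $\mathsf{Regret}_N\ge\mathsf C_N(x,S)/4$ for some $\theta^*\in S$.*

(II) *There is a single objective of the form*
$$J(x,a;\theta)=u\big(x,a,f_\theta(x,a)\big)\tag{2}$$
*such that, for every prior set $S$, every $\theta^*\in S$, every sequence of contexts, and all uncertainty sets of width $\Gamma$,*
$$\mathsf{Regret}_N\le(2\Gamma+3)\,\mathsf C_N+2L+2.$$

Part (I) allows the objective to be tailored to $S$, while part (II) uses one objective for all $S$. By (2), whatever optimism can guarantee is also guaranteed, up to the factor $O(\Gamma+1)$ and an additive constant, by optimism about an explicit function of the response.

**Example 1.** Let $\Theta=\mathcal A=\{0,1,2\}$, with arithmetic modulo 3. Set $r(a;\theta)=\mathbf 1\{\theta=a\}$ and $f_\theta(a)=\mathbf 1\{\theta=a-1\}$. Any two parameters are distinguished by the optimal decision of one of them. Nevertheless $\mathsf C_N=N$. In (1), choose $\theta'=\theta$ if $a\ne\theta$, and $\theta'=\theta+1$ if $a=\theta$. ♣

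The obstruction in this example is a cycle. Each parameter recommends a decision that cannot distinguish it from the next parameter, so none can safely be ranked first.

## 4. An Integrability Criterion for Smooth Problems

We now fix one context and omit it from the notation.

**Assumption 2.** *The point $\theta_0$ is interior to $\Theta$, and $r(\cdot;\theta_0)$ has a unique maximizer $a_0$. Near $a_0$, the set $\mathcal A$ is a smooth $k$-dimensional manifold without boundary. The functions $f,r$ are smooth near $(a_0,\theta_0)$, and at this point $\nabla^2_{aa}r\prec0$ and $\nabla_\theta f\ne0$.*

Derivatives in $a$ are taken in a chart. For $\theta$ near $\theta_0$, there is a unique optimal decision $a(\theta)$. It is smooth, and
$$Da=-(\nabla^2_{aa}r)^{-1}\nabla^2_{a\theta}r,\qquad c|a-a(\theta)|^2\le\Delta(a;\theta)\le C|a-a(\theta)|^2\quad(a\in\mathcal A).\tag{3}$$

### 4.1. The Slutsky Form

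Evaluate $g(\theta)=\nabla_\theta f$ and $E(\theta)=\nabla^2_{a\theta}f$ at $(a(\theta),\theta)$. The hyperplane
$$K_\theta=\{v:\ g(\theta)^\top v=0\}$$
consists of the directions that the optimal decision does not measure, to first order. Define the *Slutsky form*
$$B_\theta(v,w)=\big(Da(\theta)\,v\big)^\top E(\theta)\,w,\qquad v,w\in K_\theta.\tag{4}$$
It records how the change of decision caused by $v$ makes the response sensitive to $w$. We call it *indefinite* if $B_\theta(v,v)$ takes both signs, and *semidefinite* otherwise.

If $r=f$, then $B_\theta(v,w)=(Ev)^\top(-\nabla^2_{aa}f)^{-1}Ew$, which is symmetric and semidefinite. These two properties are what optimism needs.

**Theorem 2 (Integrability criterion).** *Let Assumption 2 hold.*

(I) *Suppose $B_\theta$ is symmetric for all $\theta$ near $\theta_0$, and $B_{\theta_0}$ is semidefinite of rank $k$. Then there are a closed ball $U$ around $\theta_0$ and a smooth baseline $b$, independent of $N$, such that $J=r+b$ satisfies*
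$$\mathsf{Regret}_N\le C\big(\sqrt{N\Gamma}+1\big)$$
*for every prior set $S\subset U$ and all uncertainty sets of width $\Gamma$. The same decisions result from a smooth objective of the form (2), restricted to decisions near $a_0$.*

(II) *Suppose $B_{\theta_0}$ is asymmetric or indefinite, and let $U$ be any neighborhood of $\theta_0$. There is $c>0$ with the following property. For each $\tau\ge0$, there is a prior set $S\subset U$ on which every optimistic algorithm with $\tau$ forced rounds has*
$$\sup_{\theta^*\in S}\mathsf{Regret}_N\ge\frac{cN}{1+\tau}\qquad(N\ge2\tau).\tag{5}$$

(III) *If $B_{\theta_0}$ is asymmetric, then for each objective, (5) also holds on some Euclidean ball $S\subset U$, whatever the uncertainty sets. This ball may depend on the objective.*

Symmetry of $B$ is Frobenius' condition for the hyperplanes $K_\theta$ to be tangent to the level sets of a function. That function supplies the ranking of parameters in part (I). Without symmetry, there is a closed curve that crosses these hyperplanes in the same direction throughout. In a thin tube around it, every point can be confused with a nearby point that calls for a different decision.

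**Corollary 1 (Dichotomy).** *Let Assumption 2 hold, let $f$ be analytic near $(a_0,\theta_0)$, and let $B_{\theta_0}$ have rank $k$. If $B_\theta$ is symmetric and semidefinite near $\theta_0$, then one objective achieves regret $\tilde O(\sqrt N)$ on all prior sets in some neighborhood of $\theta_0$. Otherwise, every neighborhood contains a prior set on which all optimistic algorithms have worst-case regret $\Omega(N)$.*

When $d=2$, the space $K_\theta$ is a line, so the first alternative always applies. The situation reverses in higher dimension.

**Corollary 2 (Generic failure).** *Let Assumption 2 hold with $d\ge3$, and suppose $E(\theta_0)$ does not vanish on $K_{\theta_0}$. Near $a_0$, add $(a-a_0)^\top M(\theta-\theta_0)$ to the reward, and extend this term by a smooth cutoff. For all matrices $M$ outside a proper affine subspace, the resulting Slutsky form at $\theta_0$ is asymmetric.*

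This applies in particular to perturbations of bandit problems. By (5), the perturbed problems need $\tau=\Omega(\sqrt N)$ for optimism to guarantee regret $O(\sqrt N)$.

### 4.2. Ellipsoidal Uncertainty Sets

Theorem 2 uses a prior constraint and a specially placed true parameter. We next give a lower bound that needs neither.

Let $f_\theta(a)=\varphi(a)^\top\theta$, and write $\varphi_i$ for the regressor in round $i$. Consider the usual ellipsoid
$$G_n=I+\sum_{i<n}\varphi_i\varphi_i^\top,\qquad \hat\theta_n=G_n^{-1}\sum_{i<n}\varphi_iY_i,\qquad \Theta_n=\{\theta:\|\theta-\hat\theta_n\|_{G_n}\le\rho_n\}.\tag{6}$$
Besides the fixed context, we allow *passive rounds*. In such a round there is only one decision, whose regressor is a prescribed unit vector. Passive rounds provide data and incur no regret.

**Theorem 3 (Failure with ellipsoids).** *Let Assumption 2 hold with a linear response. Let $J=r+b$, where $V=r^*+b$ is continuously differentiable near $\theta_0$. Suppose some $v_0\in K_{\theta_0}$ satisfies*
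$$\nabla V(\theta_0)^\top v_0\ne0,\qquad B_{\theta_0}(v_0,v_0)\ne0.\tag{7}$$
*Then there are $c,C>0$ and a neighborhood $O$ of $\theta_0$ such that the following holds for all large $N$. Let $C\sqrt{\log N}\le\rho\le N^{1/5}$. Let the radii be deterministic and nondecreasing, with $\rho\le\rho_n\le2\rho$ for $N/2\le n\le N$. There is a fixed sequence of passive rounds followed by ordinary rounds for which, at every $\theta^*\in O$, (DOO) with the sets (6) satisfies*
$$\mathbb P\Big\{\sum_{n=1}^N\Delta(X_n,A_n;\theta^*)\ge\frac{cN}{\rho^4}\Big\}\ge\frac12.$$

It does not matter whether (6) is intersected with $\Theta$. For $\rho$ of order $\sqrt{\log N}$, the bound is $\Omega(N/\log^2N)$.

The passive rounds make the ellipsoid long and thin, and optimism selects the end where $V$ is larger. Between that end and $\theta^*$ lies a parameter whose decision does not measure the long axis. Learning slows as the selected end approaches this point. The proof shows that noise is unlikely to carry it across.

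Assumption 4 of [8] forces $\nabla r^*$ to vanish on $K_\theta$, so it excludes (7) for $J=r$. Theorem 3 shows that this consequence of their assumption cannot in general be dropped. Asymmetry prevents a baseline from restoring it.

**Corollary 3.** *Suppose that, on an open set where Assumption 2 holds, $B_\theta$ is asymmetric and has a nonzero symmetric part. For every $C^2$ function $V$ without critical points there, (7) holds on a dense open subset.*

## 5. Applications

### 5.1. Pricing for Welfare

A regulator chooses a price $p\in[\underline p,\overline p]\subset(0,\infty)$ and observes demand with mean $f_\theta(p)$. The reward is revenue plus weighted consumer surplus:
$$r(p;\theta)=pf_\theta(p)+\lambda\int_p^{\overline p}f_\theta(q)\,dq,\qquad 0<\lambda<1.$$
Cesa-Bianchi et al. [10] study a nonparametric version of this problem. The reward depends on demand at prices that were not offered.

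**Proposition 1.**

(I) *Suppose each $f_\theta$ is continuously differentiable, and each $r(\cdot;\theta)$ is first nondecreasing and then nonincreasing. With uncertainty sets of width $\Gamma$, the objective $J(p;\theta)=p^{1-\lambda}f_\theta(p)$ has regret at most $\overline p\sqrt{N\Gamma}+2L$ on every prior set.*

(II) *For linear demand $f_\theta(p)=\theta_1-\theta_2p$, the objective $J=r$ satisfies the hypotheses of Theorem 3 at every interior parameter with $\theta_1,\theta_2>0$ and an interior optimal price.*

### 5.2. Linear Bandits with a Distorted Reward

Let $\Theta$ be the unit ball and $\mathcal A$ the unit sphere in $\mathbb R^d$, with $d\ge2$. Set
$$f_\theta(a)=a^\top\theta,\qquad r(a;\theta)=a^\top M\theta,\qquad M+M^\top\succ0,$$
where $M$ is known. The linear bandit is the case $M=I$. The optimal decision is $a(\theta)=M\theta/|M\theta|$, with $a(0)$ fixed arbitrarily. For $\theta\ne0$,
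$$K_\theta=(M\theta)^\perp,\qquad B_\theta(v,w)=\frac{w^\top Mv}{|M\theta|}.\tag{8}$$

For comparison, consider the following *two-point rule*. Find $\theta^1,\theta^2\in\Theta_n$ maximizing $|M(\theta^1-\theta^2)|$, and play $a(\theta^1)$ or $a(\theta^2)$ with equal probability. Like the exploration argument in [17], it uses only plausibly optimal decisions.

**Proposition 2.**

(I) *With the sets of Lemma 1, the two-point rule has regret $\tilde O(\sqrt N)$ on every prior set. Thompson sampling has Bayesian regret $\tilde O(\sqrt N)$ under every prior distribution.*

(II) *If $M$ is symmetric, optimism with the same sets and the baseline $b(\theta)=\theta^\top M\theta-|M\theta|$ has regret $\tilde O(\sqrt N)$ on every prior set.*

(III) *If $M$ is asymmetric and $d\ge3$, all optimistic algorithms have worst-case regret $\Omega(N)$ on some prior set. If $M$ has no real eigenvalue, this holds on the unit ball itself, including when $d=2$.*

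(IV) *If $M$ is not a multiple of $I$, Theorem 3 applies to $J=r$ at almost every $\theta_0$.*

In even dimension, $M=I+\varepsilon Z$ has no real eigenvalue whenever $Z$ is invertible and skew-symmetric and $\varepsilon>0$. Thus part (III) applies arbitrarily close to the linear bandit, while part (I) shows that these problems remain easy to learn.

## 6. Concluding Remarks

Optimism ranks parameters once and acts on the highest-ranked one that remains plausible. When the reward is observed, its optimal value provides a suitable ranking. Otherwise a suitable ranking may exist, as in welfare pricing, or may be ruled out by cycles. For nondegenerate smooth problems with a scalar response, the Slutsky form decides locally which case occurs. Two questions remain open here: the corresponding criterion for vector responses, and whether Theorem 3 holds without passive rounds.

## References

[1] Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*.

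[2] Afriat SN (1967) The construction of utility functions from expenditure data. *International Economic Review* 8(1).

[3] Agrawal S, Jia R (2022) Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research* 70(3).

[4] Balagopalan K, Qin H, Jun KS, Zhang C (2026) Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804.

[5] Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

[6] Baumgärtner K, Simpson L, Diehl M (2026) Gray-box optimization using optimism in the face of uncertainty. arXiv:2606.17726.

[7] Ben Yahmed A, Abeille M, Janz D, Calauzènes C (2026) Does LinUCB need valid confidence sets? arXiv:2611.04641.

[8] Cao J, Gao R. Contextual decision-making under parametric uncertainty and data-driven optimistic optimization. Preprint.

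[9] Cen S, et al. (2024) Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320.

[10] Cesa-Bianchi N, Colomboni R, Kasy M (2025) Adaptive maximization of social welfare. *Econometrica*.

[11] Foster DJ, Foster DP, Golowich N, Rakhlin A (2023) On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684.

[12] Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

[13] Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3).

[14] Hurwicz L, Richter MK (1979) Ville axioms and consumer theory. *Econometrica* 47(3).

[15] Hurwicz L, Uzawa H (1971) On the integrability of demand functions. *Preferences, Utility, and Demand* (Harcourt Brace Jovanovich).

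[16] Kihlstrom R, Mas-Colell A, Sonnenschein H (1976) The demand theory of the weak axiom of revealed preference. *Econometrica* 44(5).

[17] Kirschner J, Lattimore T, Krause A (2020) Information directed sampling for linear partial monitoring. *Conference on Learning Theory*.

[18] Kumar PR, Becker A (1982) A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* 27(1).

[19] Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *Artificial Intelligence and Statistics*.

[20] Matula DW, Beck LL (1983) Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM* 30(3).

[21] Parisi S, Kazemipour A, Bowling M (2024) Beyond optimism: Exploration with partially observable rewards. arXiv:2406.13909.

[22] Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4).

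[23] Russo D, Van Roy B (2018) Learning to optimize via information-directed sampling. *Operations Research* 66(1).

# Proofs of Statements

## Appendix EC.1: Proofs for Sections 2 and 3

We use two results from [1, Theorem 1 and Lemma 11]. Let $\varphi_i$ be predictable and let $G_n=I+\sum_{i<n}\varphi_i\varphi_i^\top$. With probability at least $1-1/N$,
$$\Big\|\sum_{i<n}\epsilon_i\varphi_i\Big\|_{G_n^{-1}}^2\le\log\det G_n+2\log N\quad\text{for all }n.\tag{EC.1}$$
Moreover, $\sum_{n\le N}\min\{1,\|\varphi_n\|^2_{G_n^{-1}}\}\le2\log\det G_{N+1}$ always.

*Proof of Lemma 1.* Put $\hat\psi_n=G_n^{-1}\sum_{i<n}\varphi_iY_i$. We have $\log\det G_n=O(p\log N)$. The approximation errors $\xi_i$ satisfy
$$\Big\|\sum_{i<n}\xi_i\varphi_i\Big\|_{G_n^{-1}}\le\Big(\sum_{i<n}\xi_i^2\Big)^{1/2}\le1.$$
Hence (EC.1) gives $\|\hat\psi_n-\psi(\theta^*)\|_{G_n}\le\rho:=C\sqrt{p\log N}$.

Take $\Theta_n=\{\theta\in S:\|\hat\psi_n-\psi(\theta)\|_{G_n}\le\rho\}$, replacing it by a fixed singleton if it is empty. Then $W_n\le2\rho\|\varphi_n\|_{G_n^{-1}}+2/N$. The second cited inequality bounds the sum of squares.

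For the statement about analytic responses, write $f_\theta(a)=\sum_\alpha c_\alpha(a)(\theta-\theta_0)^\alpha$, with $|c_\alpha(a)|\le CR^{-|\alpha|}$ near $a_0$. On $|\theta-\theta_0|\le R/4$, set
$$\varphi_\alpha=c_\alpha(R/2)^{|\alpha|},\qquad \psi_\alpha=\big(2(\theta-\theta_0)/R\big)^\alpha.$$
Both are $O(2^{-|\alpha|})$, so it suffices to retain degrees up to $O(\log N)$. □

*Proof of Lemma 2.* Let $\mathcal E$ be the event that rounds $\tau+1,\dots,\tau+m$ all use $a$. Whenever $\theta\in\Theta_n\subset S$, the solution of (DOO) is $(a,\theta)$. Hence $\mathbb P_\theta(\mathcal E)\ge3/4$.

Consider the experiment that performs the forced rounds and then plays $a$ for $m-1$ rounds. Feeding its responses to the algorithm determines whether $\mathcal E$ occurs, and gives this event its correct probability under either parameter. The Kullback–Leibler divergence between the two laws of the experiment is at most $1/2$, by hypothesis. Pinsker's inequality therefore gives $\mathbb P_{\theta'}(\mathcal E)\ge3/4-1/2=1/4$. □

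*Proof of Theorem 1.* (I) Let $(a,\theta)$ be the top pair, and let $\theta'$ maximize the ratio in (1) for this pair. Put $D=|f_\theta(x,a)-f_{\theta'}(x,a)|$. Apply Lemma 2 with $\tau=0$ and
$$m=\min\{N,\ 1+\lfloor D^{-2}\rfloor\}\ge(D^2+1/N)^{-1},$$
where $m=N$ if $D=0$.

(II) We order a net by repeated removal, as in the smallest-last ordering of a graph [20]. Let $T_1\subset\Theta$ be a finite $1/(LN)$-net, and fix $x$. Given $T_j\ne\emptyset$, let $(a_j,\theta_j)$ attain the minimum defining $\mathsf C_N(x,T_j)$. Set $T_{j+1}=T_j\setminus\{\theta_j\}$ and $y_j=f_{\theta_j}(x,a_j)$. Then
$$\Delta(x,a_j;\theta_i)\le\mathsf C_N\big[(y_j-f_{\theta_i}(x,a_j))^2+1/N\big]\qquad(i\ge j).\tag{EC.2}$$
Define the upper semicontinuous function
$$u(x,a,y)=-\min\{j:\ a=a_j,\ |y-y_j|\le1/N\},$$
with value $-\infty$ if there is no such $j$.

Suppose $X_n=x$ and $\theta^*\in\Theta_n$. Let $\theta_i$ be a nearest net point to $\theta^*$. The pair $(a_i,\theta^*)$ has objective value at least $-i$. Thus, for some $j\le i$, the chosen pair satisfies $A_n=a_j$ and $|f_{\tilde\theta_n}(x,a_j)-y_j|\le1/N$. It follows that
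$$|y_j-f_{\theta_i}(x,a_j)|\le W_n+2/N.$$
Since $\Delta$ is $2L$-Lipschitz in $\theta$ and $N\ge4$, inequality (EC.2) gives
$$\Delta(x,A_n;\theta^*)\le\mathsf C_N(2W_n^2+3/N)+2/N.$$
Sum over $n$. Failure of coverage adds at most $2L$ to the expectation. □

## Appendix EC.2: Proofs for Section 4.1

Let $\omega=g(\theta)^\top d\theta$. Since $Dg=\nabla^2_{\theta\theta}f+E^\top Da$, we have
$$d\omega(v,w)=B_\theta(v,w)-B_\theta(w,v)\qquad(v,w\in K_\theta).\tag{EC.3}$$

### EC.2.1. Proof of Theorem 2(I)

Frobenius' theorem states that if a smooth nonvanishing one-form $\omega$ satisfies $d\omega=0$ on its kernel, then locally $dV=\mu\omega$ for smooth functions $V$ and $\mu\ne0$. By (EC.3), it applies here.

Put $y(\theta)=f_\theta(a(\theta))$ and $\pi(\theta)=(a(\theta),y(\theta))$. Then
$$dy=\omega+\nabla_af^\top da.$$
Because $B$ has rank $k$, the restriction of $Da$ to $K_\theta$ is onto. Hence $\omega,da_1,\dots,da_k$ are independent. The map $\pi$ is therefore a submersion, and $\omega$ vanishes on its fibers. Consequently $V=u\circ\pi$ locally, for a smooth function $u$.

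Comparing coefficients in $dV=\mu\omega$ gives, at $\pi(\theta)$,
$$\partial_yu=\mu,\qquad \nabla_au+\mu\nabla_af=0.$$
Thus $\tilde J(a;\theta)=u(a,f_\theta(a))$ satisfies $\nabla_a\tilde J(a(\theta);\theta)=0$. Differentiate this identity along $v\in K_\theta$. The terms containing $g^\top v$ vanish, leaving
$$\nabla^2_{aa}\tilde J\,Da\,v+\mu Ev=0.$$
Therefore
$$(Da\,v)^\top\nabla^2_{aa}\tilde J\,(Da\,v)=-\mu B_\theta(v,v).$$

The kernel of $B_{\theta_0}$ contains that of $Da|_{K_{\theta_0}}$, and their dimensions agree. Since $B_{\theta_0}$ is semidefinite, $\nabla^2_{aa}\tilde J(a_0;\theta_0)$ is definite. Change the signs of $V,u,\mu$ if necessary to make it negative definite.

Choose a small closed ball $\mathcal A_0$ around $a_0$ in the chart, and then a small closed ball $U$ around $\theta_0$. On $\mathcal A_0\times U$, the function $\tilde J$ is strongly concave in $a$, with maximizer $a(\theta)$ and maximum $V(\theta)$. Set $b=V-r^*$ on $U$. Over any compact subset of $U$, the objective $r+b$ and the objective $\tilde J$ restricted to $\mathcal A_0$ have the same maximizing pairs.

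If $\theta^*\in\Theta_n$, then (3), strong concavity and optimism give
$$\Delta(A_n;\theta^*)\le C\big[V(\theta^*)-\tilde J(A_n;\theta^*)\big]\le C\big[\tilde J(A_n;\tilde\theta_n)-\tilde J(A_n;\theta^*)\big]\le C'W_n.$$
The Cauchy–Schwarz inequality and the coverage probability complete the proof. □

### EC.2.2. Proof of Theorem 2(II) and (III)

For every small $t>0$, we construct a compact $S_t\subset U$ with the following property. For each $(a,\theta)\in\mathcal A\times S_t$, there is $\theta'\in S_t$ such that
$$f_{\theta'}(a)=f_\theta(a),\qquad |\theta'-\theta|\le Ct,\qquad |a-a(\theta')|\ge ct.\tag{EC.4}$$
Given this, take $t=c'/\sqrt{1+\tau}$ with $c'$ small. Lemma 2 with $m=N-\tau$, together with (3), proves (5).

Write $K=K_{\theta_0}$ and $B=B_{\theta_0}$. Near $\theta_0$, use as coordinates the orthogonal projection of $\theta-\theta_0$ onto $K$ and the number $f_\theta(a_0)-f_{\theta_0}(a_0)$. Let $[s,\zeta]_t$ be the point with coordinates $(ts,t^2\zeta)$. For bounded $s$ and $\zeta$,
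$$[s,\zeta]_t=\theta_0+ts+O(t^2).$$

*The indefinite case.* Choose $v_\pm\in K$ with $B(v_\pm,v_\pm)=\pm1$. In particular, $Da(\theta_0)v_\pm\ne0$. Let $S_t$ consist of the points $[s,\zeta]_t$ with
$$(s,\zeta)\in\big(\{0\}\times[-2,2]\big)\cup\big(\{v_+\}\times[-\tfrac94,\tfrac14]\big)\cup\big(\{v_-\}\times[-\tfrac14,\tfrac94]\big).$$

Fix a small $\gamma>0$, and take $\theta=[s,\zeta]_t\in S_t$. If $|a-a(\theta)|>\gamma t$, then $\theta'=\theta$ satisfies (EC.4). Otherwise $a-a_0=t\,Da(\theta_0)s+O(\gamma t+t^2)$. For $\theta'=[s',\zeta']_t$, Taylor's formula gives
$$\begin{aligned}f_{\theta'}(a)-f_\theta(a)&=f_{\theta'}(a_0)-f_\theta(a_0)+(a-a_0)^\top E(\theta_0)(\theta'-\theta)+O(t^3)\\&=t^2\big[\zeta'-\zeta+B(s,s'-s)+O(\gamma+t)\big].\end{aligned}$$
For small $\gamma$ and $t$, the intermediate value theorem provides a zero with
$$|\zeta'-\zeta+B(s,s'-s)|\le\tfrac14.$$

If $s=0$, choose $s'=v_+$ when $\zeta\le0$, and $s'=v_-$ otherwise. Then $|\zeta'-\zeta|\le1/4$. If $s=v_\pm$, choose $s'=0$. Then $\zeta'$ is within $1/4$ of $\zeta\pm1$. In every case $\theta'\in S_t$. Also $|a(\theta')-a(\theta)|\ge2\gamma t$ if $\gamma$ is small enough. This proves (EC.4).

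*The asymmetric case.* Choose $v,w\in K$ with
$$\bar B:=\tfrac12\big(B(v,w)-B(w,v)\big)\ne0.$$
For $s(\sigma)=v\cos\sigma+w\sin\sigma$, the average of $B(s,\dot s)$ over a period is $\bar B$. Hence there is a periodic function $\zeta$ with $\dot\zeta=\bar B-B(s,\dot s)$. The closed curve $\chi(\sigma)=[s(\sigma),\zeta(\sigma)]_\varepsilon$ satisfies
$$g(\chi)^\top\dot\chi=\varepsilon^2\big[\dot\zeta+B(s,\dot s)+O(\varepsilon)\big]=\varepsilon^2\big[\bar B+O(\varepsilon)\big].$$
Fix $\varepsilon$ so small that this never vanishes, the curve lies in the interior of $U$, and $B_\chi\ne0$ along it. Constants may now depend on this curve.

Let $S_t$ be the union of the closed balls of radius $t$ centered on the curve. Given $\theta\in S_t$, let $\chi$ be a nearest point of the curve, and put $\nu=g(\chi)/|g(\chi)|$. The vector $\theta-\chi$ is orthogonal to $\dot\chi$, while the component of $\nu$ along the curve is bounded away from zero. Therefore
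$$\eta:=\nu^\top(\theta-\chi)/t\quad\text{satisfies}\quad|\eta|\le\lambda_0<1,$$
uniformly in $\theta$ and $t$.

If $|a-a(\theta)|>t$, take $\theta'=\theta$. Otherwise, for $|\xi|\le1$,
$$f_{\chi+t\xi}(a)-f_\theta(a)=t|g(\chi)|\big[\nu^\top\xi-\eta+O(t)\big].$$
Since $B_\chi\ne0$ on a compact curve, there is a unit $e\in K_\chi$ with $|Da(\chi)e|\ge c$. By the intermediate value theorem, the last display vanishes at two points
$$\xi_\pm=\pm\tfrac{1-\lambda_0}{2}\,e+\big(\eta+O(t)\big)\nu.$$
Both lie in the unit ball for small $t$. The optimal decisions at $\chi+t\xi_+$ and $\chi+t\xi_-$ differ by at least $c't$, so one of them is at least $c't/2$ from $a$. This proves (EC.4).

In this construction, $\theta$ and $\theta'$ lie in a common ball contained in $S_t$. Apply it to the top pair of $S_t$ for a given objective. That pair is also the top pair of the ball, so Lemma 2 proves part (III). □

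### EC.2.3. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* In the first case, combine Theorem 2(I) with Lemma 1. Only decisions near $a_0$ are played, so the local Taylor expansion suffices. In the second case, every neighborhood contains a point at which the form is asymmetric or indefinite. Assumption 2 holds at all points near $\theta_0$, so Theorem 2(II) applies there with $\tau=0$. □

*Proof of Corollary 2.* The perturbation leaves $a_0$, $K_{\theta_0}$, $E(\theta_0)$ and $H=-\nabla^2_{aa}r(a_0;\theta_0)$ unchanged. It adds $(H^{-1}Mv)^\top Ew$ to $B_{\theta_0}(v,w)$.

Choose $w\in K_{\theta_0}$ with $Ew\ne0$, and $v\in K_{\theta_0}$ independent of $w$. This is possible because $d\ge3$. Then $B_{\theta_0}(v,w)-B_{\theta_0}(w,v)$ is an affine function of $M$. It is nonconstant, as is seen by taking $Mv=HEw$ and $Mw=0$. □

## Appendix EC.3: Proofs for Section 4.2

*Proof of Theorem 3.* Here $g(\theta)=\varphi(a(\theta))$ and $B_\theta(v,v)=v^\top Dg(\theta)v$. Normalize $v_0$ to be a unit vector with $\nabla V(\theta_0)^\top v_0>0$. Changing the signs of the regressors and responses leaves the algorithm unchanged, so we may assume $\beta:=B_{\theta_0}(v_0,v_0)>0$.

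There is a ball $U$ around $\theta_0$ such that, for $\theta\in U$ and all $w$ near $v_0$,
$$w^\top\nabla V(\theta)\ge c,\qquad \beta/2\le w^\top Dg(\theta)w\le2\beta.\tag{EC.5}$$
We choose small constants $t,c_1,c_2$ in this order, and then take $N$ large. Put
$$\delta=c_1/\rho^2,\qquad \kappa=\rho^2/N,\qquad m=\lfloor c_2N/\rho^4\rfloor,\qquad n_0=N-m+1.$$

*Step 1: The contexts.* Choose a unit vector $v=v_0+O(t)$ with $v^\top g(\theta_0)=-t$. Let $O$ be a ball around $\theta_0$, of radius at most $t$, on which
$$-2t\le v^\top g\le-3t/4.$$
Rounds $n_0,\dots,N$ are ordinary, and all earlier rounds are passive. The first $\lceil(\beta\rho/(12t))^2\rceil$ rounds have regressor $v$. The remaining passive rounds cycle through an orthonormal basis of $v^\perp$, which forms the columns of a matrix $Q$. Thus $Q^\top G_nQ\succeq cNI$ for $n\ge n_0$.

Fix $\theta^*\in O$. By (EC.1) and the Gaussian tail bound, if the constant in $\rho\ge C\sqrt{\log N}$ is large enough, then with probability at least $1-2/N$,
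$$\|\hat\theta_n-\theta^*\|_{G_n}\le\rho/2\quad\text{and}\quad|\epsilon_n|\le\rho\qquad(n\le N).\tag{EC.6}$$
We analyze the process with noise $\epsilon_n\mathbf 1\{|\epsilon_n|\le\rho\}$, which we still denote by $\epsilon_n$. It agrees with the original process on (EC.6). The truncated noise has mean zero and variance at least $1/2$.

*Step 2: The long axis.* For $n\ge n_0$, define
$$P_n=G_n^{-1},\qquad s_n^2=v^\top P_nv,\qquad w_n=P_nv/s_n^2,\qquad e_n=w_n^\top\varphi_n.$$
Block inversion gives
$$P_n=s_n^2w_nw_n^\top+R_n,\qquad R_n=Q(Q^\top G_nQ)^{-1}Q^\top,\qquad \|R_n\|\le C/N.\tag{EC.7}$$
The vector $w_n$ is determined by $v^\top w_n=1$ and $Q^\top G_nw_n=0$. Checking these equations shows that
$$w_{n+1}=w_n-R_{n+1}\varphi_ne_n.$$
Since $w_{n_0}=v$, we obtain $|w_{n+1}-w_n|=O(1/N)$ and $|w_n-v|=O(m/N)=o(1)$. Also, $s_n$ is nonincreasing, and $\rho s_{n_0}=(1+o(1))12t/\beta$.

Define
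$$\bar\theta_n=\hat\theta_n+\rho_ns_nw_n\in\Theta_n,\qquad z_n=-w_n^\top g(\bar\theta_n).$$
Let $T$ be the first $n\in[n_0,N]$ with $z_n>\delta$ or $\|\hat\theta_n-\theta^*\|_{G_n}>\rho/2$, and let $T=\infty$ if there is none.

For $n<T$, the ellipsoid contains $\theta^*$, and (EC.7) bounds its diameter by $C\rho(s_n+N^{-1/2})=O(t)$. All points used below lie within $O(t)$ of it. Fix $t$ small enough that they lie in $U$ and that (EC.5) applies to $w_n$. From now on, constants may depend on $t$, but not on $c_1$ or $c_2$.

Suppose the first inequality in (EC.6) holds at $n_0$. Then $\bar\theta_{n_0}=\theta^*+\xi v+o(1)$, where $\xi=O(t)$ and $\xi\ge\rho s_{n_0}/2$. By (EC.5),
$$-z_{n_0}\ge-2t+3t-o(1)>0.\tag{EC.8}$$

*Step 3: Regret before $T$.* Let $n_0\le n<T$. We have $w_n^\top g(\theta^*)\le-t/2$ and $w_n^\top g(\bar\theta_n)\ge-\delta$. Hence $|\bar\theta_n-\theta^*|\ge c$. The diameter bound then implies
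$$c/\rho\le s_n\le C/\rho.$$

The point $\tilde\theta_n$ maximizes $V$ over $\Theta_n$, and $A_n=a(\tilde\theta_n)$. With $q=\nabla V(\tilde\theta_n)\ne0$, the optimality condition is
$$\tilde\theta_n=\hat\theta_n+\rho_n\frac{P_nq}{\sqrt{q^\top P_nq}}.$$
By (EC.5) and (EC.7),
$$P_nq=s_n^2(w_n^\top q)w_n+O(1/N),\qquad q^\top P_nq=s_n^2(w_n^\top q)^2\big(1+O(\kappa)\big).$$
Therefore $\tilde\theta_n=\bar\theta_n+O(\kappa)$, and
$$e_n=-z_n+O(\kappa).\tag{EC.9}$$
It follows that $w_n^\top\big(\varphi(A_n)-\varphi(a(\theta^*))\big)\ge t/4$. Since $\varphi$ is Lipschitz near $a_0$, (3) gives
$$\Delta(A_n;\theta^*)\ge c.\tag{E.10}$$

*Step 4: A recursion for $z_n$.* Let $n<\min\{T,N\}$, and omit the subscript $n$. Put $\ell=\varphi^\top P\varphi=s^2e^2+O(1/N)$. The rank-one update formulas are
$$\hat\theta_{n+1}-\hat\theta=\frac{P\varphi}{1+\ell}\big(\epsilon-\varphi^\top(\hat\theta-\theta^*)\big),\qquad s_{n+1}^2=s^2-\frac{s^4e^2}{1+\ell}.$$
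Moreover,
$$P\varphi=s^2ew+O(1/N),\qquad |\varphi^\top(\hat\theta-\theta^*)|\le\tfrac12\rho\sqrt\ell\le C(|e|+\sqrt\kappa),\qquad 0\le s-s_{n+1}\le s^3e^2.$$

First update the data while keeping the radius fixed. That is, set
$$\theta'=\hat\theta_{n+1}+\rho_ns_{n+1}w_{n+1},\qquad z'=-w_{n+1}^\top g(\theta').$$
The preceding estimates give
$$\theta'-\bar\theta=\frac{s^2e\,\epsilon}{1+\ell}\,w+O(s^2e^2+\kappa).$$
Expand $g$ to first order. Since $|\epsilon|\le\rho$ and $s\rho\le C$, the quadratic remainder is also $O(s^2e^2+\kappa)$. Using (EC.9), we obtain
$$z'-z=\gamma z\epsilon+O(z^2/\rho^2+\kappa),\qquad \gamma=\frac{s^2\,w^\top Dg(\bar\theta)w}{1+\ell}.\tag{EC.11}$$
The coefficient $\gamma$ is determined by the past, and $c/\rho^2\le\gamma\le C/\rho^2$.

Increasing the radius now moves $\theta'$ in the direction $w_{n+1}$. By (EC.5), this gives $z_{n+1}\le z'$.

*Step 5: The probability of crossing.* Define the nondecreasing function
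$$h(z)=\begin{cases}0,&z\le0,\\ z-z^2/(4\delta),&0\le z\le2\delta,\\ \delta,&z\ge2\delta.\end{cases}$$
Let $\mathbb E_n$ denote expectation given the past. We claim that
$$\mathbb E_nh(z_{n+1})\le h(z_n)+C\kappa\qquad(n<\min\{T,N\}).\tag{EC.12}$$

Since $z$ is bounded, (EC.11) implies $|z'-z|\le|z|/2+C_1\kappa$ for large $N$. If $z\le4C_1\kappa$, then $z'\le7C_1\kappa$, and the claim follows.

Otherwise $4C_1\kappa<z\le\delta$, so $z'\in(0,2\delta]$. On this interval $h$ is quadratic and $0\le h'\le1$. Hence
$$\begin{aligned}\mathbb E_nh(z')-h(z)&\le|\mathbb E_n(z'-z)|-\frac{\mathbb E_n(z'-z)^2}{4\delta}\\&\le C\Big(\frac{z^2}{\rho^2}+\kappa\Big)-\frac{\rho^2}{4c_1}\Big(\frac{cz^2}{\rho^4}-C\kappa^2\Big).\end{aligned}$$
The second line uses (EC.11), the inequality $(x+y)^2\ge x^2/2-y^2$, and $z\le\delta=o(1)$. Choose $c_1$ so that the terms in $z^2$ have a nonpositive sum. Because $\rho^2\kappa=\rho^4/N\to0$, the remaining terms are $O(\kappa)$. This proves (EC.12).

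If $T>n_0$, then $h(z_{n_0})=0$ by (EC.8). Sum (EC.12) up to the stopping time and use $h(\delta)=3\delta/4$. This gives
$$\mathbb P\{n_0<T\le N,\ z_T>\delta\}\le Cm\kappa/\delta\le Cc_2/c_1\le1/4$$
for small $c_2$. Together with (EC.6), it follows that the two processes agree and $T=\infty$ with probability at least $3/4-2/N\ge1/2$. On that event, Step 3 shows that each of the last $m$ rounds incurs regret at least $c$. □

*Proof of Corollary 3.* Suppose $dV$ vanishes on $K_\theta$ throughout an open set. Then $dV=\mu\omega$ there, with $\mu\ne0$. Taking exterior derivatives and restricting to $K_\theta$ gives $\mu\,d\omega=0$, which contradicts (EC.3).

Thus $dV|_{K_\theta}\ne0$ on a dense open set. At each such point, $v\mapsto dV(v)\,B_\theta(v,v)$ is a product of nonzero polynomials on $K_\theta$. It is therefore nonzero at some $v$. □

## Appendix EC.4: Proofs for Section 5

*Proof of Proposition 1.* (I) Differentiation in $p$ gives
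$$\partial_pr=(1-\lambda)f_\theta+pf_\theta'=p^\lambda\,\partial_pJ.$$
Let $p^*$ be optimal for $\theta^*$. The derivative has a constant sign between any price and $p^*$, so
$$\Delta(p;\theta^*)\le\overline p^{\,\lambda}\big[J(p^*;\theta^*)-J(p;\theta^*)\big].$$
When $\theta^*\in\Theta_n$, optimism bounds the bracket at $p=A_n$ by $\overline p^{\,1-\lambda}W_n$. Summing proves the claim.

(II) The optimal price is $p=\frac{1-\lambda}{2-\lambda}\,\theta_1/\theta_2$, and $K_\theta$ is spanned by $v=(p,1)$. The envelope theorem and (4) give
$$\nabla r^*(\theta)^\top v=-\frac\lambda2(\overline p-p)^2\ne0,\qquad B_\theta(v,v)=\frac{1-\lambda}{2-\lambda}\cdot\frac{\theta_1-\theta_2p}{\theta_2^2}>0.$$
Assumption 2 holds because $\partial_p^2r=-(2-\lambda)\theta_2<0$ and $\nabla_\theta f=(1,-p)\ne0$. □

*Proof of Proposition 2.* For $\theta,\theta'$ not both zero, write $p=M\theta$, $p'=M\theta'$, $a=a(\theta)$ and $a'=a(\theta')$. We have $\Delta(a;\theta')=|p'|\,|a-a'|^2/2$. Since $|a-a'|\le2$,
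$$|p-p'|^2=(|p|-|p'|)^2+|p||p'||a-a'|^2\ge\tfrac14(|p|+|p'|)^2|a-a'|^2.$$
Positive definiteness of $M+M^\top$ gives $|p-p'|^2\le C(p-p')^\top(\theta-\theta')$. Combining these facts,
$$\Delta(a;\theta')\le\frac{2|p-p'|^2}{|p|+|p'|}\le C\big(|a^\top(\theta-\theta')|+|a'^\top(\theta-\theta')|\big).\tag{EC.13}$$
Every decision is optimal if $\theta^*=0$. In the upper bounds we may therefore assume $p^*=M\theta^*\ne0$.

(I) Suppose $\theta^*\in\Theta_n$. Put $p^i=M\theta^i$, $D=|p^1-p^2|$ and $\Sigma_i=|p^i|+|p^*|$. Since $D$ is the diameter of $M\Theta_n$,
$$|p^i-p^*|\le\min\{D,\Sigma_i\},\qquad |p^1|+|p^2|\le\Sigma_i+D.$$
If $D=0$, there is no regret. Otherwise, the first inequality in (EC.13) gives
$$\Delta(a(\theta^i);\theta^*)\le\frac{2\min\{D,\Sigma_i\}^2}{\Sigma_i}\le\frac{4D^2}{\Sigma_i+D}\le\frac{4D^2}{|p^1|+|p^2|}.$$
By the second inequality in (EC.13), this is at most $C\,\mathbb E_nW_n$, where the expectation is over the coin. Lemma 1 completes the bound.

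For Thompson sampling we use the exchangeability argument of [22]. Given the past, the sampled parameter $\theta_n$ and $\theta^*$ are independent and identically distributed. Each lies outside the set of Lemma 1 with probability at most $1/N$. Hence (EC.13) gives
$$\mathbb E\,\Delta(A_n;\theta^*)\le2C\,\mathbb E|A_n^\top(\theta_n-\theta^*)|\le2C(\mathbb EW_n+4/N).$$

(II) If $\theta^*\in\Theta_n$, optimism gives $\tilde\theta_n^\top M\tilde\theta_n\ge\theta^{*\top}M\theta^*$. With $\xi=\tilde\theta_n-\theta^*$, symmetry of $M$ turns this into
$$\xi^\top M\xi\le2\tilde\theta_n^\top M\xi\le2|M\tilde\theta_n|\,W_n.$$
The first inequality in (EC.13) now gives $\Delta(A_n;\theta^*)\le CW_n$, and Lemma 1 applies.

(III) Choose $v,w$ with $v^\top Mw\ne w^\top Mv$. If $d\ge3$, there is an interior $\theta_0\ne0$ such that $M\theta_0$ is orthogonal to both. By (8), Theorem 2(II) applies at $\theta_0$.

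Now suppose $M$ has no real eigenvalue. For $|a|=1$ and $|y|\le1$, put
$$F(a,y)=\max\{\Delta(a;\theta'):\ |\theta'|\le1,\ a^\top\theta'=y\}.$$
These sections of the ball vary continuously, so $F$ is continuous. If $y\ne0$, then $F(a,y)\ge\Delta(a;ya)>0$, because $a$ is not an eigenvector. If $y=0$, the section contains two opposite nonzero vectors, and $a$ cannot be optimal for both. Thus $\min F>0$ by compactness. It follows that $\mathsf C_N(\Theta)\ge N\min F$, and Theorem 1(I) applies.

(IV) For $\theta\ne0$, we have $\nabla r^*(\theta)=M^\top a(\theta)$. This vanishes on $K_\theta$ only if $a(\theta)$ is an eigenvector of $M^\top$. Unless $M$ is a multiple of $I$, such parameters form a null set. By (8), $B_\theta(v,v)>0$ for every nonzero $v\in K_\theta$. Hence (7) holds at almost every parameter. □
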